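# Identification of sparse, well-conditioned dynamic networks with unknown disturbance topology from logarithmically many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step methods for network identification avoid large non-convex optimization problems, but their guarantees concern a fixed network and a data length that tends to infinity. In this work we give guarantees that are uniform in the number of nodes $L$. We consider fully measured Box–Jenkins networks with strictly proper modules, white excitation, and spatially correlated, possibly reduced rank noise, where all driving signals are sub-Gaussian. We assume bounded degrees and orders, modules that stay away from zero and from pole-zero cancellation, and known margins of stability, minimum phase, noise conditioning and data informativity.

From $N\ge C\log L$ samples, a multi-step algorithm recovers the noise rank, the disturbance topology, the network topology and the model orders with high probability. This order of data length is necessary. On the same high-probability event, every module parameter has mean squared error at most $(P_{ii}+\alpha)/N$, for any tolerance $\alpha>0$ on which $C$ may depend. For full rank noise, $P$ is the Gaussian Cramér–Rao bound of the network with known structure. For reduced rank noise it is the constrained Cramér–Rao bound under a spectral gap condition, and a regularized bound otherwise. The algorithm takes $O(L^2N)$ operations. If all interactions lie in a known graph of bounded degree, it takes $O(LN)$ operations, and the data length needed for each module does not depend on $L$.

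## 1 Introduction

A dynamic network describes a large system through measured node signals, linear dynamic modules that connect them, and the excitation and disturbance signals that drive them [1]. To identify it, one has to find which modules are present, how the disturbances are related across nodes, and what the dynamics are. In a large network the number of nodes $L$ can exceed the number of samples $N$. A scalable method should therefore control three quantities as $L$ grows: the computation, the required data length, and the variance of each module estimate.

The joint direct method [2] reaches the Cramér–Rao bound for correlated and reduced rank noise. It needs both topologies and solves one non-convex problem for the whole network. Multi-step methods first reconstruct the innovation, or a nonparametric model, from a high-order ARX fit [3,4,5]. Fonken, Ramaswamy and Van den Hof [6] extended this approach to networks with unknown noise rank and disturbance topology. They use one regression per node and prove consistency under data informativity conditions. In these results the system is fixed while $N\to\infty$. Moreover, an ARX model of order $n$ has at least $nL$ regressors per node, so the first step of [6] needs more samples than there are nodes.

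Data lengths of order $\log L$ are known to suffice for sparse finite-order autoregressions [7], and for topology detection with mutually uncorrelated coloured disturbances [8]. Topology detection under spatially correlated noise is studied in [9]. The difficulty with such noise is that a sparse noise filter generally has a dense inverse, so that the predictor is not sparse. Wilms et al. [10] prove consistency of a penalized two-stage estimator for large VARMA models, with bounds that involve an $\ell_1$ bound on the parameters and the error of the first stage. Zheng [11] uses a different model, in which the predictor itself is sparse. The rates for the recent scalable VARMA method of [12] are in fixed dimension. To our knowledge, no earlier result approaches the minimum variance for sparse Box–Jenkins networks with correlated noise when $N$ is of order $\log L$.

The objective of this paper is to reach that variance at the shortest data length, in order of magnitude, at which the disturbance topology can be found. We do so for networks with bounded degrees, non-degenerate modules, and size-independent margins of stability and informativity (Assumptions 1 and 2). The stability margins are in the spectral norm. We assume no $\ell_1$ bound on the predictor, no incoherence condition, and no limit on the growth of the graph beyond its degree. For reduced rank noise we approach a regularized variance bound, and the constrained Cramér–Rao bound under an additional gap condition.

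We keep the first two steps of [6] in outline, but ask only a fixed accuracy of them. A third step then corrects the parameters repeatedly, using correlations between nearby residuals. It rests on two facts. The Jacobian of these correlations has an exact left inverse that is sparse and has almost minimal variance. The linearization error of each correlation is bounded by a weighted average of squared parameter errors, so it does not grow with $L$.

Several ingredients come from earlier work:

- $\ell_1$-constrained prediction without eigenvalue conditions [13];
- one-step corrections and sample splitting [14,15];
- geometrically growing data blocks [16];
- polynomial approximation of inverses of sparse matrices [17]. Sparse approximate inverses were used for interconnected systems in [18].

Section 2 defines the networks. Sections 3 and 4 describe the algorithm, and Section 5 states the results. Section 6 gives an example and Section 7 concludes. The proofs are in the Appendix.

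## 2 Dynamic networks

We consider $L\ge2$ node signals that satisfy

$$w(t)=G^0(q)w(t)+R^0(q)r(t)+H^0(q)e(t),\tag{1}$$

where $q^{-1}$ is the delay operator and

- $G^0$ is strictly proper with zero diagonal;
- $r$ is the external excitation, with at most one component per node, and $R^0$ is known;
- $e$ is white noise of unknown dimension $p\le L$, with covariance $\Lambda^0>0$.

The signals are stationary, and $w$ and $r$ are measured for $t=1,\dots,N$.

As in [2,6] we use a square disturbance model,

$$H^0e=\breve H^0\breve e,\qquad \breve H^0=I+F^0,$$

with $F^0$ strictly proper. The innovation $\breve e$ has covariance $\breve\Lambda^0$ of rank $p$. This representation requires a choice of $p$ nodes, which we fix through the node labels. Let $\mathcal A$ be the set of nodes $j$ for which $\breve e_j$ is not a linear combination of $\breve e_1,\dots,\breve e_{j-1}$. Then $e=(\breve e_s)_{s\in\mathcal A}$, the columns of $F^0$ outside $\mathcal A$ are zero, and

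$$\breve e_j=\sum_{s\in\mathcal A,\ s<j}\Gamma^0_{js}e_s,\qquad j\notin\mathcal A .$$

The assumptions below refer to this representation.

Each nonzero entry of $G^0$ and $F^0$ has the Box–Jenkins form

$$g(q,\vartheta)=\frac{l_1q^{-1}+\dots+l_{m_l}q^{-m_l}}{1+f_1q^{-1}+\dots+f_{m_f}q^{-m_f}} .$$

Fix $\rho\in(0,1)$. The *module set* consists of finitely many order pairs $(m_l,m_f)$, each with a compact set of coefficient vectors $\vartheta$. Throughout this set, $g$ is nonzero, has exactly the stated orders, has no pole-zero cancellation, and has its poles in $|z|<\rho$.

The *structure* of the network consists of $\mathcal A$, the zero patterns of $G^0$, $F^0$ and $\Gamma^0$, and the orders. It determines the noise rank and both topologies. The vector $\theta^0$ collects the coefficients of the nonzero entries of $G^0$ and $F^0$.

**Assumption 1.** For constants $d$ and $\kappa$ the following hold.

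a. $e=(\Lambda^0)^{1/2}\xi$, with $\kappa^{-1}I\le\Lambda^0\le\kappa I$. The vectors $(\xi(t),r(t))$ are i.i.d. in time. Their components are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

b. $G^0,F^0,R^0,\Gamma^0$ and $\Lambda^0$ have at most $d$ nonzero entries in each row and column.

c. The nonzero entries of $G^0$ and $F^0$ belong to the module set, and remain in it if their coefficients change by at most $1/\kappa$. The nonzero entries of $\Gamma^0$ have modulus in $[1/\kappa,\kappa]$. The entries of $R^0$ are proper and rational of order at most $d$.

d. On $|z|\ge\rho$, the matrices $R^0$, $(I-G^0)^{-1}$ and $(\breve H^0)^{-1}$ are analytic, with spectral norm at most $\kappa$.

For each node $j$ we are given a set $\mathcal N_j$ that contains its in-neighbours. It may be the true set, as in [6], or the set of all other nodes. A row $(G_j,F_j)$ is *admissible* if $G_j$ and $F_j$ each have at most $d$ nonzero entries, all from the module set, in the columns $\mathcal N_j$ and $\mathcal A$ respectively.

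**Assumption 2.** For every $j$ and every admissible row,

$$\mathbb E\big[(G_j-G_j^0)w+(F_j-F_j^0)\breve e\big]^2\ \ge\ \kappa^{-1}\,\big\|(G_j-G_j^0,\ F_j-F_j^0)\big\|_{H_2}^2 .$$

This is a quantitative form of the per-node informativity condition in [6, Proposition 2], extended to the competing topologies. It holds if the spectrum of $(w_{\mathcal S},e_{\mathcal V})$ is at least $\kappa^{-1}I$ for all $\mathcal S\subset\mathcal N_j$ and $\mathcal V\subset\mathcal A$ of size at most $2d$. In particular, for $R^0=I$ it follows from Assumption 1 with a larger $\kappa$, because $(r,e)$ is then a bounded filter of $(w,e)$.

To define the variance that we aim for, take the true structure and let

$$\varepsilon(t,\theta)=\breve H(q,\theta)^{-1}\big[(I-G(q,\theta))w(t)-R^0(q)r(t)\big].\tag{2}$$

Put $\psi=-\partial\varepsilon^\top/\partial\theta$ at $\theta^0$, and $J(Q)=\mathbb E\,\psi Q\psi^\top$. For $\gamma\in(0,1]$ define

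$$P^\gamma=J\big((\breve\Lambda^0+\gamma I)^{-1}\big)^{-1}.\tag{3}$$

Let $J_+=J((\breve\Lambda^0)^\dagger)$ and $J_c=J(\Pi_0)$, where $\Pi_0$ is the orthogonal projection onto $\ker\breve\Lambda^0$. With the columns of $K$ a basis of $\ker J_c$, define

$$P^0=K(K^\top J_+K)^{-1}K^\top ,\tag{4}$$

and set $P^0=0$ if the kernel is trivial. For Gaussian noise, $P^0$ is the Cramér–Rao bound under the constraints imposed by the singular noise; compare [2, Section 5]. If $p=L$, then $J_c=0$ and $P^0=J((\Lambda^0)^{-1})^{-1}$ is the classical bound.

We call $d,\kappa,\rho$ and the module set the *class constants*. They are known to the algorithm. The letters $c,C$ denote positive constants that depend only on the class constants and on the tolerances in the statement at hand. They never depend on $L$, $N$ or the particular network.

## 3 Disturbance topology estimation

Steps 1 and 2 use the first $N_p=\lfloor\beta N\rfloor$ samples, where $\beta\le1/8$ is a constant. They produce a *pilot* estimate of the structure, of $\theta^0$ and of $\breve\Lambda^0$. Their tuning constants $\mu,n,b,n_1,\lambda$ are fixed in Appendix A and do not grow with $N$ or $L$.

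### 3.1 Step 1: Reconstructing the innovation

For each $j$, regress $w_j(t)$ on $w(t-1),\dots,w(t-n)$ and $r(t),\dots,r(t-n)$, with the $\ell_1$ norm of the coefficients bounded by $b$. Call the residual $\tilde\varepsilon_j$. The regressors may be linearly dependent.

Every $\ell_1$-constrained regression is solved to accuracy $\mu^2$ by a fixed number of Frank–Wolfe iterations. After $k$ iterations from zero, the solution has at most $k$ nonzero coefficients. Its criterion value is within $O(b^2\sigma^2/k)$ of the optimum, where $\sigma^2$ is the largest sample second moment of a regressor [19].

### 3.2 Step 2: Estimating the structure

**Step 2.1: Noise rank and ordering.** Regress $\tilde\varepsilon_j(t)$ on $\tilde\varepsilon_s(t)$, $s<j$, with $\ell_1$ bound $d\kappa$. Place $j$ in the estimate of $\mathcal A$ if the mean squared residual exceeds $1/(2\kappa)$.

For the other nodes, repeat the regression with $s$ restricted to the estimated $\mathcal A$. The coefficients of modulus above $1/(2\kappa)$ give the pattern of $\Gamma^0$.

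Let $\tilde\Lambda$ be the sample covariance of $\tilde\varepsilon$, with entries of modulus below $\sqrt\mu$ set to zero.

**Step 2.2: Candidate inputs.** The signal

$$y_j=w_j-R_j^0r-\breve e_j=G_j^0w+F_j^0\breve e\tag{5}$$

has the possible inputs $w_l$, $l\in\mathcal N_j$, and $\breve e_s$, $s\in\mathcal A$. Form estimates of all these signals by replacing $\breve e$ with $\tilde\varepsilon$ and truncating $R^0$ at lag $n$. Write $\tilde y_j$ for the estimate of $y_j$.

Link two of the signals, $y_j$ included, if the sample cross-covariance of their estimates exceeds $\lambda$ in modulus at some lag $|\tau|\le n_1$. The candidates for node $j$ are the inputs within $2d$ links of $y_j$. Appendix A bounds their number by a constant with high probability. A longer list is cut at that constant.

**Step 2.3: Fitting each row.** Minimize the sample mean square of

$$\tilde y_j-G_jw-F_j\tilde\varepsilon,$$

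with the filters truncated at lag $n$. The minimum is over admissible rows that use only the candidates and whose coefficients lie in fixed $\mu$-nets of the module set. This is a search of constant size. It gives the estimated patterns and orders, and the parameter vector $\tilde\theta$.

## 4 Estimating parametric network models

### 4.1 Step 3.1: Sparse correction weights

We define the weights at the true network. The algorithm evaluates the same formulas at the pilot.

Let $\zeta=(\breve e,r)$, with covariance $\Sigma=\operatorname{diag}(\breve\Lambda^0,I)$. Let $S$ be the transfer matrix, given by (1), for which $(w,\breve e)=S\zeta$. We identify a strictly proper $L\times\dim\zeta$ transfer matrix $a$ with its coefficients $(a_\tau)_{\tau\ge1}$, and use the semi-inner product

$$\langle a,a'\rangle=\sum_{\tau\ge1}\operatorname{tr}(a_\tau\Sigma a_\tau'^\top)=\mathbb E\,(a\zeta)^\top(a'\zeta).$$

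For a parameter direction $\delta$ put

$$X\delta=\sum_i\delta_i\,\frac{\partial[G\ \ F]}{\partial\theta_i}(\theta^0)\,S,\qquad U\delta=(\breve H^0)^{-1}X\delta .\tag{6}$$

Then $\psi^\top\delta=(U\delta)\zeta$ and $J(Q)=U^*QU$, where $\delta^\top U^*a=\langle U\delta,a\rangle$. The adjoint of multiplication by $\breve H^0$ is

$$(\breve H^*a)_\tau=\sum_{k\ge0}(\breve H^0_k)^\top a_{\tau+k}.$$

Let $X_h$ and $U_h$ retain the lags $1,\dots,h$. For a small constant $c_0$, the polynomial $\varphi_h(x)=c_0\sum_{k<h}(1-c_0x)^k$ approximates $1/x$. Define

$$
\begin{aligned}
B&=\breve H^*X_h(X_h^*X_h)^{-1},\\
Q_h&=\varphi_h(\breve\Lambda^0+\gamma I),\\
A_0&=Q_hU_h\,\varphi_h(U_h^*Q_hU_h),\\
A&=A_0+B\,(I-U_h^*A_0).
\end{aligned}\tag{7}
$$

Row $j$ of $X\delta$ involves only the parameters of node $j$. Hence $X_h^*X_h$ is block diagonal, with one small block per node, and these blocks are the only matrices that are inverted. The term $A_0$ approximates the minimum variance weights. The term with $B$ removes the first-order bias of this approximation exactly.

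We write $a_i$ for column $i$ of $A$, and $\tilde a_i$ for the same column evaluated at $(\tilde\theta,\tilde\Lambda)$. If a block is singular at the pilot, its pseudo-inverse is used.

### 4.2 Step 3.2: Re-estimation on growing data blocks

The remaining data are divided into blocks of lengths $N_1,\dots,N_{\bar k}$. These are defined backwards by

$$N_{\bar k}=\lfloor(1-3\beta)N\rfloor,\qquad N_{k-1}=\lceil\beta N_k\rceil,$$

until $N_1=1$. Put $\ell_k=\lceil N_k^{1/4}\rceil$. Block $k$ is preceded by a gap of $\lceil N_k^{1/2}\rceil+\ell_k+h$ samples. The total length, pilot included, is at most $(1-\beta)N+O(\sqrt N)$, so the schedule fits for $N\ge C$.

Start from $\theta^{[0]}=\tilde\theta$. On block $k$ and the $h$ instants before it, compute the residual (2) at $\theta^{[k-1]}$. Do this in segments of $\ell_k$ instants, starting the recursion from zero $\ell_k$ instants before each segment. With $\zeta(t,\theta)=(\varepsilon(t,\theta),r(t))$, form

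$$\hat M_\tau=\frac1{N_k}\sum_{t\in\text{block }k}\varepsilon(t,\theta^{[k-1]})\,\zeta(t-\tau,\theta^{[k-1]})^\top,\qquad 1\le\tau\le h .$$

Write $a\cdot M=\sum_\tau\operatorname{tr}(a_\tau M_\tau^\top)$. The update is

$$\theta_i^{[k]}=\operatorname{proj}_{[\tilde\theta_i-\eta,\ \tilde\theta_i+\eta]}\big(\theta_i^{[k-1]}+\tilde a_i\cdot\hat M\big),\tag{8}$$

where $\eta$ is the accuracy required of the pilot. Only the entries of $\hat M$ that occur in (8) are computed.

**Algorithm 1.**

*Inputs:* the data, $R^0$, the sets $\mathcal N_j$, the class constants, and tolerances $\alpha,\gamma$.

*Output:* the structure and $\hat\theta$.

1. Reconstruct the innovation by Step 1.
2. Estimate the structure, $\tilde\theta$ and $\tilde\Lambda$ by Steps 2.1–2.3. Return this pilot if some row or column has more nonzero entries than Assumption 1 allows.
3. Compute the weights (7) at the pilot, run (8) for $k=1,\dots,\bar k$, and return $\hat\theta=\theta^{[\bar k]}$.

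**Remark 1 (local version).** Suppose that a known undirected graph $\mathcal G$ of degree at most $d$ contains the off-diagonal nonzero positions of all matrices in Assumption 1b. The actual topologies are still unknown. Then Step 1 uses only signals within distance $n+1$ of node $j$. Step 2.1 regresses only on neighbours and keeps entries of $\tilde\Lambda$ only within distance 3. The candidates in Step 2.3 are the possible inputs at $j$ and its neighbours. Step 2.2 and the early return are omitted.

## 5 Theoretical analyses

Assumptions 1 and 2 are in force throughout Sections 5.1–5.3.

### 5.1 Accuracy of the pilot

A pilot is *$\eta$-accurate* if

- it has the true structure and $\|\tilde\theta-\theta^0\|_\infty\le\eta$;
- $\tilde\Lambda$ is symmetric, vanishes wherever $\breve\Lambda^0$ does, and differs from it by at most $\eta$ in each entry.

**Proposition 1.** *For every $\eta>0$, Steps 1 and 2 can be tuned so that the pilot is $\eta$-accurate with probability at least $1-CL^2e^{-N_p/C}$. In the local version, the pilot outputs for any one node meet these requirements with probability at least $1-Ce^{-N_p/C}$.*

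**Proof:** See Appendix A.

### 5.2 Accuracy of the re-estimation

The first lemma shows that the weights are exact, almost optimal and sparse.

**Lemma 1.** *We have $P^\gamma\le CI$, with $C$ independent of $\gamma$. For all $\alpha,\gamma\in(0,1]$ there are $h$, $C$ and $\eta_1>0$ such that, for every $i$:*

1. *$\langle a_i,U\delta\rangle=\delta_i$ for all $\delta$.*
2. *$\langle a_i,\breve\Lambda^0a_i\rangle\le P^\gamma_{ii}+\alpha/2$.*
3. *For every $\eta$-accurate pilot with $\eta\le\eta_1$, both $a_i$ and $\tilde a_i$ vanish outside a set of at most $C$ entries that does not depend on the pilot. The entries of $a_i$ are bounded by $C$, and those of $\tilde a_i-a_i$ by $C\eta$.*

**Proof:** See Appendix B.

The second lemma bounds the linearization error. Let $M_\tau(\theta)=\mathbb E\,\varepsilon(t,\theta)\zeta(t-\tau,\theta)^\top$.

**Lemma 2.** *There is a constant $\eta_0>0$ with the following property. For every entry $(s,x)$ there are weights $\pi_i\ge0$, with $\sum_i\pi_i\le C$, such that for all $\tau\ge1$ and all $\theta=\theta^0+\delta$ with $\|\delta\|_\infty\le\eta_0$,*

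$$\mathbb E\big(\varepsilon_s(t,\theta)-\breve e_s(t)\big)^2\le\sum_i\pi_i\delta_i^2,\tag{9}$$

$$\big|\big(M_\tau(\theta)+(U\delta)_\tau\Sigma\big)_{sx}\big|\le\sum_i\pi_i\delta_i^2 .\tag{10}$$

**Proof:** See Appendix C.

The weights $\pi_i$ do not depend on $\delta$. This lets us track the moments of each parameter error separately, without a union bound over the network.

**Proposition 2.** *For all $\alpha,\gamma\in(0,1]$ there are $h,\beta,\eta$ and $C$ with the following property. Let $N\ge C$, and let the pilot be any function of the first $N_p$ samples that is $\eta$-accurate with probability one. Then, for every $L$, every $i$ and every $x>0$, Step 3 gives*

$$N\,\mathbb E(\hat\theta_i-\theta_i^0)^2\le P_{ii}^\gamma+\alpha,\qquad \Pr\big(|\hat\theta_i-\theta_i^0|>x\big)\le2e^{-Nx^2/C}.$$

**Proof:** See Appendix D.

### 5.3 Guarantees that are uniform in the network size

**Theorem 1.** *Fix the class constants and $\alpha,\gamma\in(0,1]$. There are a tuning of Algorithm 1 and a constant $C$ such that the following holds for every network that satisfies Assumptions 1 and 2 and every*

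$$N\ge C\log L .$$

*The algorithm uses at most $CL^2N$ arithmetic operations. It recovers the structure exactly on an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-e^{-N/C}$. For every parameter $i$ and every $x>0$,*

$$N\,\mathbb E\big[(\hat\theta_i-\theta_i^0)^2\,1_{\mathcal E}\big]\le P^\gamma_{ii}+\alpha,\tag{11}$$

$$\Pr\big(\mathcal E,\ |\hat\theta_i-\theta_i^0|>x\big)\le2e^{-Nx^2/C}.\tag{12}$$

There are $O(L)$ parameters, so (12) also bounds the largest error in the network by $O(\sqrt{\log L/N})$ with high probability.

**Theorem 2.** *Suppose in addition that a graph $\mathcal G$ as in Remark 1 is known. There is a constant $C$ such that, for every $L$ and every $N\ge C$, the local version uses at most $CLN$ operations. For every node $j$ there is an event $\mathcal E_j$, with $\Pr(\mathcal E_j)\ge1-e^{-N/C}$, on which the structure of row $j$ is recovered exactly. The bounds (11) and (12) hold for the parameters of that row, with $\mathcal E_j$ in place of $\mathcal E$.*

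**Corollary 1.** *Suppose that $p=L$, or more generally that $J_c$ has no eigenvalue in $(0,1/\kappa)$. Then, for a suitable $\gamma$ that depends only on $\alpha$ and the class constants, Theorems 1 and 2 hold with the Cramér–Rao bound $P^0$ in place of $P^\gamma$.*

**Proofs:** See Appendix E.

### 5.4 Necessity of the data length

Without a known graph, the order $\log L$ cannot be improved.

**Proposition 3.** *Let $L\ge3$, and let $g$ have its coefficients in the interior of the module set. Take $G^0=0$, $R^0=I$, $\Lambda^0=I$ and Gaussian signals. Let $F^0$ have the single nonzero entry $g$, at position $(1,s)$ with $s\in\{2,\dots,L\}$. These networks satisfy Assumptions 1 and 2 for a $\kappa$ that does not depend on $L$. For at least one $s$, any estimator of the disturbance topology fails with probability at least*

$$1-\frac{N\|g\|_{H_2}^2/2+\log2}{\log(L-1)} .$$

**Proof:** See Appendix E.

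## 6 Example

This example shows that a sparse ARX model cannot reconstruct the innovation at the parametric rate on our class of networks.

Let the nodes form a complete binary tree, with $Z_{js}=1$ if $s$ is a child of $j$ and $Z_{js}=0$ otherwise. Take

$$G^0=0,\qquad R^0=I,\qquad\Lambda^0=I,\qquad H^0=I+\tfrac23q^{-1}Z .$$

Since $\|Z\|=\sqrt2$, Assumptions 1 and 2 hold with $\rho=0.95$ and constants that do not depend on the depth. The innovation is

$$\breve e=\sum_{\tau\ge0}\big(-\tfrac23\big)^\tau Z^\tau q^{-\tau}(w-r).$$

At each lag $\tau$ up to the depth, the predictor of the root has $2^\tau$ coefficients on $w$, all of modulus $(2/3)^\tau$. Its $\ell_1$ norm therefore grows at least like $L^{0.41}$.

Consider any ARX predictor with $k\le L/4$ nonzero coefficients, and choose $\tau$ with $2k\le2^\tau<4k$. At least half of the coefficients at that lag are missing, and their squares sum to at least

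$$\tfrac12(8/9)^\tau\ge\tfrac12(4k)^{-0.17}.$$

The spectrum of $(w,r)$ is bounded below. Hence, for $N\le L/4$, every ARX predictor with at most $N$ nonzero coefficients reconstructs the root innovation with error variance at least $cN^{-0.17}$.

In contrast, Corollary 1 gives every parameter its Cramér–Rao variance, up to $\alpha/N$, as soon as $N\ge C\log L$. By (9), the estimated model then reconstructs the root innovation with an error variance whose expectation on $\mathcal E$ is $O(1/N)$.

## 7 Conclusions

For sparse Box–Jenkins networks that satisfy Assumptions 1 and 2, the noise rank and both topologies can be recovered from $O(\log L)$ samples, and this order is necessary. At the same order of data length, every module parameter can be estimated with a variance arbitrarily close to a bound that presupposes the structure. That bound is the Cramér–Rao bound for full rank noise and under the gap condition of Corollary 1. Without the gap we obtain only the regularized bound $P^\gamma$. If a bounded-degree graph of possible interactions is known, the computation is linear in the size of the data, and the data length for each module is independent of $L$.

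The constants in the proofs are large, and we have not optimized them or tested the algorithm numerically. Arbitrarily weak modules, direct feedthrough in $G^0$ and unmeasured nodes are not covered.

## Appendix A. Preliminaries and proof of Proposition 1

### A.1 Four basic facts

**(F1) Modules.** By compactness, $g(z,\vartheta)$ and its first two derivatives in $\vartheta$ are bounded on $|z|\ge\rho$. Modules with different orders are at $H_2$ distance at least $c$ from each other and from zero. For equal orders,

$$\|g(\vartheta)-g(\vartheta')\|_{H_2}\ge c\|\vartheta-\vartheta'\| .$$

Indeed, coprimeness and the exact orders make both the parametrization and its derivative injective, and the coefficient sets are compact.

**(F2) Norms.** A matrix with at most $d$ nonzero entries per row and column has spectral norm at most $d$ times its largest entry in modulus. So $G^0$, $F^0$ and $S$ are bounded on $|z|\ge\rho$, and the spectrum of $(w,r,\breve e)$ is bounded. By a Neumann series, there is a constant $\eta_0\le1/\kappa$ such that $(I-G(\theta))^{-1}$ and $\breve H(\theta)^{-1}$ are analytic and bounded by $2\kappa$ on $|z|\ge\rho$ whenever $\|\theta-\theta^0\|_\infty\le\eta_0$.

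**(F3) Finite propagation.** For these $\theta$, consider the two inverses, the matrix $S$ and the filter in (2). Their coefficients at lag $\tau$ have norm at most $C\rho^\tau$, by Cauchy's estimate. They have at most $C^{\tau+1}$ nonzero entries per row and column, within a set of positions that does not depend on $\theta$. This is because only powers up to $\tau$ of a strictly proper matrix contribute at lag $\tau$.

**(F4) Concentration.** Let $\chi$ have independent, centred entries of sub-Gaussian norm at most $\kappa$. The Hanson–Wright inequality [20] states that

$$\Pr\big(|\chi^\top W\chi-\mathbb E\chi^\top W\chi|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\kappa^4\|W\|_F^2},\frac{x}{\kappa^2\|W\|}\Big\}\Big).$$

Let the scalar signals $x_1,x_2$ be obtained from $(\xi,r)$ by filters with $H_\infty$ norms $b_1,b_2$. Their sample covariance over $T$ instants is such a quadratic form, with rank at most $T$ and norm at most $b_1b_2/T$. Infinite filters are covered by truncation and a limit. Hence, for $m\ge2$,

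$$\Big\|\frac1T\sum_{t=1}^Tx_1(t)x_2(t)-\mathbb Ex_1x_2\Big\|_{L^m}\le Cb_1b_2\Big(\sqrt{\frac mT}+\frac mT\Big).\tag{13}$$

Also $\|x_1(t)\|_{L^m}\le C\sqrt m\,\|x_1(t)\|_{L^2}$.

### A.2 Proof of Proposition 1

Write $\|x\|$ for the stationary root mean square of a signal, with its filter held fixed. The constants $n_1$ and $\lambda$ are chosen first, as described under Step 2.2 below. Then $\mu$ is chosen small. Next take $n$ with $\rho^n\le\mu$. Finally let $b$ be the bound that (F3) gives for the $\ell_1$ norm of a predictor row truncated at lag $n$.

Every signal used in Steps 1 and 2 is a linear combination of the entries of $(w,r)(t-\tau)$, $0\le\tau\le\bar n=2n+n_1$. Its coefficients have $\ell_1$ norm at most a constant $\bar b$. All sample averages run over $\bar n<t\le N_p$.

Consider the event that all sample second moments of these entries are within $\mu^2/\bar b^2$ of their expectations. By (F4) and a union bound, it has probability at least $1-CL^2e^{-N_p/C}$. On this event, every sample second moment used by the algorithm is within $\mu^2$ of its stationary value, even though the filters depend on the data. We work on this event. In the rest of the proof, $C$ does not depend on $\mu$.

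*Step 1.* The true predictor, truncated at lag $n$, is feasible and has truncation error at most $C\mu$. Since $\breve e_j(t)$ is uncorrelated with the regressors,

$$\|\tilde\varepsilon_j-\breve e_j\|^2=\|\tilde\varepsilon_j\|^2-\|\breve e_j\|^2\le C\mu^2 .$$

It follows that $\|\tilde y_j-y_j\|\le C\mu$.

*Step 2.1.* If $j\notin\mathcal A$, the feasible coefficients $\Gamma_j^0$ give a residual of norm at most $C\mu$. If $j\in\mathcal A$, every combination of the earlier innovations is a combination of the $e_s$ with $s<j$. Since $\Lambda^0\ge\kappa^{-1}I$, every feasible residual then has norm at least $\kappa^{-1/2}-C\mu$. So $\mathcal A$ is recovered for small $\mu$.

The same lower bound on $\Lambda^0$ shows that the second regression returns coefficients within $C\mu$ of $\Gamma_j^0$. The pattern of $\Gamma^0$ is therefore recovered.

The sample covariance of $\tilde\varepsilon$ is within $C\mu$ of $\breve\Lambda^0$ in each entry. After thresholding, it vanishes wherever $\breve\Lambda^0$ does and has entrywise error at most $2\sqrt\mu$.

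*Step 2.2.* Write (5) as $y_j=\sum_{i\in\mathcal C}g_ix_i$, where $\mathcal C$ indexes the at most $2d$ true inputs. Let $\mathcal C'\subset\mathcal C$ be the inputs that are not joined to $y_j$ by links within $\mathcal C\cup\{y_j\}$. Suppose that $\mathcal C'$ is nonempty, and put

$$y'=\sum_{i\in\mathcal C'}g_ix_i=y_j-\sum_{i\in\mathcal C\setminus\mathcal C'}g_ix_i .$$

Apply Assumption 2 to the row in which the entries $\mathcal C'$ are deleted. With (F1) this gives $\|y'\|^2\ge c$.

Now compute $\mathbb Ey'^2$ as the covariance of the two expressions for $y'$. No signal in the first is linked to a signal in the second. Their covariances at lags up to $n_1$ are therefore at most $\lambda+C\mu$ in modulus. The impulse responses decay as $\rho^\tau$, so

$$\|y'\|^2\le C(\lambda+\mu+\rho^{n_1}).$$

For suitable constants $\lambda,n_1$ and small $\mu$ this is a contradiction. So all true inputs are candidates.

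By (F2), the squared covariances between one signal and all the others at a given lag sum to at most $C$. Once $C\mu\le\lambda/2$, each signal has at most $Cn_1/\lambda^2$ links. The number of candidates is therefore bounded by a constant.

*Step 2.3.* For every row in the search, the square root of the criterion is within $C\mu$ of

$$\|(G_j-G_j^0)w+(F_j-F_j^0)\breve e\| .$$

At the net point nearest to the true row, this quantity is at most $C\mu$. By Assumption 2, the minimizer is within $C\mu$ of the true row in $H_2$. By (F1) it has the true pattern and orders, and its coefficient errors are at most $C\mu$.

Choosing $\mu$ so that also $C\mu\le\eta$ and $2\sqrt\mu\le\eta$ proves the first statement.

In the local version, the restricted regressions still contain the truncated predictor, $\Gamma_j^0$ and the true row. Also, $\breve\Lambda^0$ vanishes beyond distance 3. The outputs for node $j$ involve only signals within a constant distance of $j$. The union bound is then over a constant number of moments, which proves the second statement. ∎

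## Appendix B. Proof of Lemma 1

Apply Assumption 2 to each row of the model at $\theta^0+x\delta$ and let $x\to0$. With (F1) this gives $\|X\delta\|\ge c\|\delta\|$. Multiplication by $\breve H^0$ and by its inverse is bounded in our seminorm. Hence

$$cI\le X^*X\le CI,\qquad cI\le U^*U\le CI .$$

For $Q=(\breve\Lambda^0+\gamma I)^{-1}$ we have $Q\ge cI$, uniformly in $\gamma\le1$. So $P^\gamma\le CI$.

On $|z|=\rho$, the Frobenius norms of $X\delta$ and $U\delta$ are at most $C\|\delta\|$. Cauchy's estimate gives

$$\|X-X_h\|+\|U-U_h\|\le C\rho^h .\tag{14}$$

For large $h$, the matrix $X_h^*X_h$ therefore has a bounded inverse, and $\|B\|\le C$ with $C$ independent of $h$.

*Exactness.* Since $\breve H^0U=X$ and $X^*X_h=X_h^*X_h$,

$$U^*B=X^*X_h(X_h^*X_h)^{-1}=I .$$

The columns of $A_0$ have only lags up to $h$, so $U^*A_0=U_h^*A_0$. It follows from (7) that $U^*A=I$, which is statement 1.

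*Variance.* Choose $c_0$ so that $\varphi_h(x)\to1/x$ uniformly on a compact interval of $(0,\infty)$ that contains, with a fixed margin, the spectra of $\breve\Lambda^0+\gamma I$ and $U^*QU$ for all networks in the class. Together with (14), this gives

$$Q_h\to Q,\qquad A_0\to A_\infty=QUP^\gamma$$

in operator norm, uniformly over the class. Since $U^*A_\infty=I$ and $B$ is bounded, also $A\to A_\infty$ uniformly. Finally $Q\breve\Lambda^0Q\le Q$, so

$$A_\infty^*\breve\Lambda^0A_\infty\le P^\gamma U^*QUP^\gamma=P^\gamma .$$

Statement 2 follows for a large enough $h$, which we now fix.

*Sparsity.* Regard $X_h$, $U_h$, their adjoints, $\breve H^*$ on lags up to $h$, and multiplication by $\breve\Lambda^0$ as matrices. By (F3) and Assumption 1b, each has a bounded number of bounded nonzero entries per row and column.

Every entry is a polynomial, of bounded degree and with bounded coefficients, in a bounded number of entries of $\theta^0$ and $\breve\Lambda^0$. At an $\eta$-accurate pilot it changes by at most $C\eta$, and the possible nonzero positions are the same. These properties are preserved by a fixed number of sums and products. For small $\eta$ they are also preserved by inverting the blocks of $X_h^*X_h$, which have bounded size and are bounded below. This proves statement 3. ∎

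## Appendix C. Proof of Lemma 2

Let $\Delta=[\Delta G\ \ \Delta F]$ be the difference between $[G\ \ F]$ at $\theta$ and at $\theta^0$. From (1) and (2),

$$\varepsilon(t,\theta)=\breve e(t)-V\zeta(t),\qquad V=\breve H(\theta)^{-1}\Delta S .$$

Let $\delta_{(j)}$ be the Euclidean norm of the part of $\delta$ that belongs to row $j$.

Fix a frequency. Let $u$ be row $s$ of $(\breve H^0)^{-1}$, and let $v$ be column $x$ of $S\Sigma$. Let $\bar v_j$ be the norm of $v$ restricted to the nonzero positions of row $j$ of $[G^0\ \ F^0]$. These quantities do not depend on $\delta$. By (F2) and the bounded column degrees,

$$\sum_j\big(|u_j|^2+\bar v_j^2\big)\le C .$$

By (F1), the entries in row $j$ of $\Delta$ are at most $C\delta_{(j)}$. They differ from their linearizations by at most $C\delta_{(j)}^2$. The bounded degrees therefore give

$$\|u\Delta\|^2\le C\sum_j|u_j|^2\delta_{(j)}^2,\qquad\|\Delta v\|^2\le C\sum_j\bar v_j^2\delta_{(j)}^2,\tag{15}$$

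$$\big|u\Delta v-((U\delta)\Sigma)_{sx}\big|\le C\sum_j|u_j|\,\bar v_j\,\delta_{(j)}^2 .\tag{16}$$

The resolvent identity shows that row $s$ of $V$ is

$$V_s=u\Delta S-u\,\Delta F\,\breve H(\theta)^{-1}\Delta S .$$

Hence $\|V_s\|\le C\|u\Delta\|$. Averaging (15) over frequency proves (9).

The same identity gives

$$|(V\Sigma)_{sx}-u\Delta v|\le C\|u\Delta\|\,\|\Delta v\| .$$

Combining this with (15) and (16),

$$\big|((V-U\delta)\Sigma)_{sx}\big|\le C\sum_j\big(|u_j|^2+\bar v_j^2\big)\delta_{(j)}^2 .\tag{17}$$

Every Fourier coefficient of this entry is bounded by the frequency average of the right-hand side.

For $\tau\ge1$, the innovation $\breve e(t)$ is uncorrelated with $\zeta(t-\tau,\theta)$. So

$$M_\tau(\theta)_{sx}=-(V_\tau\Sigma)_{sx}+\mathbb E\,(V_s\zeta)(t)\,(V_x\zeta)(t-\tau),$$

where the last term is absent if $x$ indexes a component of $r$. That term is bounded by the Cauchy–Schwarz inequality and (9) for $s$ and $x$. With (17) this proves (10).

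Each parameter of row $j$ receives as its weight a constant times the frequency average of $|u_j|^2+\bar v_j^2$, plus the corresponding term from row $x$ of $(\breve H^0)^{-1}$. Each row has a bounded number of parameters, so the weights sum to at most $C$. ∎

## Appendix D. Proof of Proposition 2

Fix $h$ from Lemma 1, and take $\eta\le\min(\eta_1,\eta_0/2)$. In this proof the constants do not depend on $\beta$ or $\eta$.

The interval in (8) contains $\theta_i^0$. So the projection does not increase the error, and every iterate is within $2\eta$ of $\theta^0$ in each coordinate. For $m\ge2$ define

$$D_k(m)=\max_i\|\theta_i^{[k]}-\theta_i^0\|_{L^m}.$$

### D.1 Decoupling the blocks

Consider block $k$, and write $\theta=\theta^{[k-1]}=\theta^0+\delta$. Let $t_0$ be the last instant before the gap of this block. Replace $(\xi(t),r(t))$, $t\le t_0$, by an independent copy. This gives stationary data $(w',r')$ that are independent of $\theta$ and of the pilot.

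The samples that enter the computation for block $k$ lie at least $\sqrt{N_k}$ instants after $t_0$. By (F3) and (F4), each of their components changes by at most $C\sqrt m\,\rho^{\sqrt{N_k}}$ in $L^{2m}$.

Each computed residual is the filter (2), truncated at a lag between $\ell_k$ and $2\ell_k$. By (F3), its coefficients are bounded and lie in a deterministic set of at most $C^{\ell_k}$ positions. Replacing the data therefore changes the residual by at most $\sqrt m\,C^{\ell_k}\rho^{\sqrt{N_k}}$ in $L^{2m}$.

After the replacement, condition on $\theta$. Removing the truncation then changes the residual by at most $C\sqrt m\,\rho^{\ell_k}$.

Both changes are at most $C\sqrt m/N_k$. Let $\hat M'(\theta)$ be the sample covariance computed from $(w',r')$ without truncation. By Hölder's inequality, every entry satisfies

$$\|\hat M-\hat M'(\theta)\|_{L^m}\le Cm/N_k .\tag{18}$$

### D.2 One update

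Before the projection, the error in (8) is the sum of

$$
\begin{aligned}
T_1&=\delta_i+a_i\cdot M(\theta),\\
T_2&=(\tilde a_i-a_i)\cdot M(\theta),\\
T_3&=\tilde a_i\cdot\big[\hat M'(\theta)-M(\theta)-\hat M'(\theta^0)\big]+(\tilde a_i-a_i)\cdot\hat M'(\theta^0),\\
T_4&=\tilde a_i\cdot\big[\hat M-\hat M'(\theta)\big],\\
T_5&=a_i\cdot\hat M'(\theta^0).
\end{aligned}
$$

By Lemma 1, each term involves a bounded, deterministic set of entries. Add the weights of Lemma 2 over this set, and call the result $\pi$. Suppose that $m\le N_k$.

*The term $T_1$.* Statement 1 of Lemma 1 cancels the linear part. By (10),

$$|T_1|\le C\sum_l\pi_l\delta_l^2\le C\eta\sum_l\pi_l|\delta_l| .$$

*The term $T_2$.* The entries of $M_\tau(\theta)$ are covariances of $\varepsilon_s(t,\theta)-\breve e_s(t)$ with signals of bounded variance. By (9),

$$|T_2|\le C\eta\Big(\sum_l\pi_l\delta_l^2\Big)^{1/2}.$$

The weights are deterministic and have bounded sum. Minkowski's inequality, in $L^m$ and in $L^{m/2}$, gives

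$$\|T_1\|_{L^m}+\|T_2\|_{L^m}\le C\eta D_{k-1}(m).$$

*The term $T_3$.* We have $M(\theta^0)=0$. The bracket is therefore a sum of centred sample covariances, each with a factor that is a component of $V\zeta$. The $H_\infty$ norm of $V$ is at most $C\eta$. Conditionally on $\theta$ and the pilot, (13) gives

$$\|T_3\|_{L^m}\le C\eta\sqrt{m/N_k}.$$

*The term $T_4$.* By (18), $\|T_4\|_{L^m}\le Cm/N_k$.

*The term $T_5$.* By (13), $\|T_5\|_{L^m}\le C\sqrt{m/N_k}$. Moreover, $T_5$ is an average of the martingale differences $\breve e(t)^\top(a_i\zeta)(t)$. Hence

$$\mathbb ET_5^2=\frac{\langle a_i,\breve\Lambda^0a_i\rangle}{N_k}\le\frac{P_{ii}^\gamma+\alpha/2}{N_k}.\tag{19}$$

### D.3 The recursion

Adding these bounds gives, for a constant $C_1\ge1$,

$$D_k(m)\le C_1\eta D_{k-1}(m)+C_1\sqrt{m/N_k}.$$

We may assume $2\eta\le1$. The inequality then also holds for $m>N_k$, because $D_k(m)\le2\eta$.

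Take $\eta$ so small that $C_1\eta\beta^{-1/2}\le1/2$. Since $N_1=1$ and $N_{k-1}\ge\beta N_k$, induction gives

$$D_k(m)\le2C_1\sqrt{m/N_k}\qquad\text{for all }k\ge1,\ m\ge2 .\tag{20}$$

For $N\ge1/\beta$ we have $N_{\bar k}\ge(1-4\beta)N\ge N/2$. The moment bounds (20) at $k=\bar k$ then give the stated sub-Gaussian tail.

For the mean squared error, consider the last block with $m=2$. Use (19) for $T_5$, and (20) for $D_{\bar k-1}(2)$. This gives

$$\sqrt N\,\|\hat\theta_i-\theta_i^0\|_{L^2}\le(1-4\beta)^{-1/2}\Big[\big(P_{ii}^\gamma+\tfrac\alpha2\big)^{1/2}+C\eta\beta^{-1/2}+CN^{-1/2}\Big].$$

Since $P_{ii}^\gamma\le C$, we can choose first $\beta$, then $\eta$, and then the lower bound on $N$, so that the square of the right-hand side is at most $P^\gamma_{ii}+\alpha$. ∎

## Appendix E. Proofs of the results in Sections 5.3 and 5.4

### E.1 Theorem 1

Take $h,\beta,\eta$ from Proposition 2, and tune the pilot by Proposition 1. Let $\mathcal E$ be the event that the pilot is $\eta$-accurate. For $N\ge C\log L$ it has probability at least $1-e^{-N/C}$.

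For the analysis only, replace the pilot by the true network outside $\mathcal E$. Proposition 2 applies to this modified pilot. On $\mathcal E$ its output equals that of Algorithm 1, which proves (11) and (12).

Steps 1 and 2.1 take $O(LN)$ operations per node, and the covariances in Step 2.2 take $O(L^2N)$ in total. Step 2.3 takes $O(N)$ per node. By sparsity, (7) takes $O(L)$ operations, and Step 3.2 takes $O(L)$ per sample. ∎

### E.2 Theorem 2

In the local version every regression has a bounded number of regressors, and every estimated pattern lies within a bounded distance in $\mathcal G$. The cost is therefore $O(LN)$.

For the analysis, replace each inaccurate row of the pilot model, and each inaccurate entry of $\tilde\Lambda$, by its true value. Proposition 2 applies to this modified pilot.

For a parameter of row $j$, the weight $\tilde a_i$ uses pilot outputs within a constant distance of $j$. Update $k$ uses the previous iterate within distance $2\ell_k+C$. So the final estimate of row $j$ uses pilot outputs only within distance

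$$\sum_k(2\ell_k+C)\le CN^{1/4}.$$

This ball contains at most $\exp(CN^{1/4})$ nodes. Let $\mathcal E_j$ be the event that all of them have accurate pilot outputs. By Proposition 1, for $N\ge C$,

$$\Pr(\mathcal E_j^c)\le C\exp(CN^{1/4}-cN)\le e^{-N/C}.$$

On $\mathcal E_j$, the actual and modified estimates of row $j$ coincide. ∎

### E.3 Corollary 1

Here the constants do not depend on $\gamma$. Since $\breve e$ is a linear function of its subvector $e$, the nonzero eigenvalues of $\breve\Lambda^0$ are at least $1/\kappa$. Hence

$$(P^\gamma)^{-1}\ge(1+\kappa\gamma)^{-1}J_++\gamma^{-1}J_c,\qquad\|J_+\|\le C .$$

Let $x$ be column $i$ of $P^\gamma$. By Lemma 1,

$$\|x\|\le C,\qquad x^\top(P^\gamma)^{-1}x=P^\gamma_{ii}\le C .$$

So $x^\top J_cx\le C\gamma$. By the gap condition, the orthogonal projection $x'$ of $x$ onto $\ker J_c$ satisfies $\|x-x'\|\le C\sqrt\gamma$. It follows that

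$$P^\gamma_{ii}=2x_i-x^\top(P^\gamma)^{-1}x\le2x_i'-x'^\top J_+x'+C\sqrt\gamma\le P^0_{ii}+C\sqrt\gamma .$$

The last step uses that $P^0_{ii}$ is the maximum of $2y_i-y^\top J_+y$ over $y\in\ker J_c$. Choose $\gamma$ with $C\sqrt\gamma\le\alpha/2$, and apply the theorems with $\alpha/2$. ∎

### E.4 Proposition 3

We have $(\breve H^0)^{-1}=I-F^0$ and $R^0=I$, so both assumptions hold with $\kappa$ independent of $L$.

Give the estimator the complete signals $e_2,\dots,e_L$ in addition to the data. Conditionally on these signals and $r$, the variables $w_1(t)-r_1(t)$ are independent Gaussians with variance one and mean $g(q)e_s(t)$. Their Kullback–Leibler divergence from the model with $F^0=0$, averaged over the conditioning signals, is $N\|g\|_{H_2}^2/2$.

For $s$ uniform on $\{2,\dots,L\}$, this bounds the mutual information $\mathcal I$ between $s$ and the observations. Fano's inequality [21] bounds the average error probability below by $1-(\mathcal I+\log2)/\log(L-1)$. ∎
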